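\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tod}{\overset{D}{\longrightarrow}}
\allowdisplaybreaks

\title{Restricted Maximum Likelihood in Generalized Linear Mixed Models with a Diverging Number of Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Mo and Lyu obtained a common normal limit for the maximum likelihood (ML) and restricted maximum likelihood (REML) estimators in random-intercept generalized linear mixed models of fixed dimension. They asked whether the two estimators separate when the number of fixed effects grows. We show that they do. Suppose there are $g$ clusters of size at least $m$, normal random effects, and $p$ between-cluster covariates with comparable leverages, where $\limsup p/g<1$. The ML estimator of the random-effect variance needs $p=o(g^{1/2})$ to be asymptotically normal about the true value. The REML estimator needs only $p=o(mg^{1/2})$, a range that includes cases where ML is inconsistent. This threshold is sharp: we find the bias of REML explicitly, and for Poisson responses it is of order $p/(gm)$. For the within-cluster coefficients the comparison can be reversed. The results concern the exact likelihoods, allow unbounded linear predictors, and extend to non-normal random effects.
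\end{abstract}

\section{Introduction}

Generalized linear mixed models (GLMMs) are the standard models for clustered counts and binary responses. Their variance components are usually estimated by maximum likelihood (ML) or by a form of restricted maximum likelihood (REML). In linear mixed models, REML compensates for the degrees of freedom spent on the fixed effects \cite{PT}. One way to carry it over to GLMMs is to integrate the fixed effects out of the likelihood \cite{SLW}. This and other constructions are reviewed in \cite{MHW}.

The asymptotic theory for many large clusters has been developed in fixed dimension. Rates for ML were studied in \cite{Nie}. Explicit limit laws were given in \cite{JWB}, extended to the dispersion parameter in \cite{BW}, and refined in \cite{MBW}, for clusters whose size grows more slowly than their number. Penalized quasi-likelihood is treated in \cite{NHW}. Building on the linear theory of \cite{LW}, Gao, Mo and Lyu \cite{GML} treated both ML and REML without restricting the relative growth of the number and size of the clusters. They assume an unbiased score and linear predictors in a compact set, and they find that the two estimators have the same limit.

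In linear models the advantage of REML appears at first order when the number of fixed effects diverges: Jiang \cite{J96} showed that REML can then be asymptotically normal although ML is inconsistent. Section~5 of \cite{GML} poses the corresponding question for GLMMs. The linear argument does not transfer, because a GLMM generally has no error contrasts and its REML score is biased. The closest related results concern incidental parameters. Modified profile and integrated likelihoods with one nuisance parameter per stratum are studied in \cite{Sar,DSS}, and the bias caused by a misspecified random-effect distribution is derived in \cite{AB}. There the integral over the nuisance parameters factorizes. With a general design matrix it does not, and here its dimension may be proportional to the number of independent clusters.

Let $y_{ij}$, $j=1,\dots,m_i$, be the responses in cluster $i=1,\dots,g$. Put $n=\sum_i m_i$, $m=\min_i m_i$ and $m_U=\max_i m_i$. Clusters are independent. Given a random effect $\alpha_i$ with mean zero and variance $s$, the responses in cluster $i$ are independent with densities
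\begin{equation}\label{model}
f(y;\eta_{ij},\phi)=\exp\Big\{\frac{y\eta_{ij}-b(\eta_{ij})}{\phi}+c(y,\phi)\Big\},
\qquad \eta_{ij}=x_i^\top\beta+w_{ij}^\top\gamma+\alpha_i .
\end{equation}
Here $x_i\in\mathbb R^p$ and $w_{ij}\in\mathbb R^{p_w}$ are the between- and within-cluster covariates. The parameter $\theta=(\beta,s,\gamma,\phi)$ is written $(\beta^{(b)},\sigma_\alpha^2,\beta^{(w)},\sigma_e^2)$ in \cite{GML}. Whether or not the $\alpha_i$ are normal, the log-likelihood is taken to be
\[
\ell(\theta)=\sum_{i=1}^g\log\int\prod_{j=1}^{m_i} f(y_{ij};x_i^\top\beta+w_{ij}^\top\gamma+a,\phi)\,\frac{e^{-a^2/(2s)}}{(2\pi s)^{1/2}}\,da .
\]
The profile and restricted log-likelihoods are
\[
\ell_P(s,\phi)=\sup_{\beta,\gamma}\ell(\theta),\qquad
\ell_R(s,\phi)=\log\iint e^{\ell(\theta)}\,d\beta\,d\gamma .
\]
ML estimates $(s,\phi)$ from $\ell_P$, and REML estimates it from $\ell_R$. Both then maximize $\ell$ over $(\beta,\gamma)$ at the estimated $(s,\phi)$.

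This paper makes three contributions. First, we give asymptotic representations of both estimators, for all parameters, when $p$ diverges. They answer the question of \cite{GML}. Second, we identify the bias that REML leaves, and so locate the dimension at which its usual limit law fails. Third, we remove the compactness condition on the linear predictors, and we show that the unbiased-score condition can be dropped for the REML variance estimator when $g=o(m^2)$, but not in general beyond that.

Section~\ref{results} states the results, Section~\ref{use} describes their use for inference, and Section~\ref{disc} discusses their limits. All proofs of the theorems are in the Appendix.

\section{Asymptotic Results}\label{results}

A dot marks a true value, and a subscript $R$ marks a REML estimator. Write $\zeta=(\gamma,\phi)$. If $\phi$ is known or $p_w=0$, the corresponding coordinates are deleted throughout. A $p_w$-vector that is combined with $\zeta$ is given a zero in the $\phi$-coordinate.

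Let $X$ have rows $x_i^\top$, let $P$ be the projection onto its column space $\cX$, and put $Q=I-P$, $h_i=P_{ii}$ and $\alpha=(\alpha_1,\dots,\alpha_g)^\top$. Define
\[
v_i=\frac{\dot\phi}{\sum_j b''(\dot\eta_{ij})},\quad
\bar w_i=\frac{\sum_j b''(\dot\eta_{ij})w_{ij}}{\sum_j b''(\dot\eta_{ij})},\quad
\kappa_P=\sum_i h_i\E(\alpha_i\bar w_i),\quad
\kappa_Q=\sum_i(1-h_i)\E(\alpha_i\bar w_i).
\]
Both $v_i$ and $\bar w_i$ are functions of $\alpha_i$. The within-cluster score is $\xi=\sum_i\xi_i$, where
\[
\xi_i=\Big(\dot\phi^{-1}\sum_j(w_{ij}-\bar w_i)\{y_{ij}-b'(\dot\eta_{ij})\},\ \ \sum_j\partial_\phi\log f(y_{ij};\dot\eta_{ij},\dot\phi)\Big).
\]
Put $\cI=\var(\xi)$, which is block diagonal in $(\gamma,\phi)$, and
\[
\Delta(s)=\E\partial_\zeta\ell(\dot\theta)+\frac{\kappa_Q}{s}-\frac{\kappa_P+\kappa_Q}{\dot s}.
\]

The unbiased-score condition, Condition A2 of \cite{GML}, is
\begin{equation}
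\E\nabla\ell(\dot\theta)=0. \tag{U}
\end{equation}
It holds when the random effects are normal. We do not require it, but it enters the definition of the effective dimension $q$ and the ratio $\lambda$:
\[
q=\begin{cases}g\max_i h_i&\text{if (U) holds},\\ g&\text{otherwise},\end{cases}
\qquad\qquad \lambda=\frac{q}{mg^{1/2}} .
\]
Always $p\le q\le g$. Under (U), $q\asymp p$ when the leverages are comparable. Finally let $k=\min(g,m)$.

\medskip\noindent\textbf{Condition B}
\begin{enumerate}
\item Both $g$ and $m$ tend to infinity, and $m_U\le k^{1-c_0}n/g$ for some $c_0\in(0,1)$. The matrix $X$ has rank $p\ge1$, with $\limsup p/g<1$. The quantities $p_w,\dot\gamma,\dot s>0,\dot\phi>0$ are fixed. The covariates are nonrandom, and $|x_i^\top\dot\beta|$ and $\|w_{ij}\|$ are uniformly bounded.
\item Formula \eqref{model} defines a density for every real $\eta$, with $b''>0$ and $|b'''|\le Cb''$. If $\phi$ is unknown, the first two Bartlett identities hold in $(\eta,\phi)$. In that case also, near $\dot\phi$, the first three derivatives of $c(y_{ij},\cdot)$ are continuous and are dominated by variables whose moments of each order are uniformly bounded.
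\item The $\alpha_i$ are independent with a fixed common law, $\E e^{u\alpha_1}<\infty$ for all real $u$, and $\var(\alpha_1^2)>0$.
\item The smallest eigenvalue of $\cI/n$ is bounded away from zero.
\item $\lambda=O(m^c)$ for every $c>0$.
\end{enumerate}

The bound on $m_U$ in B1 holds whenever the largest cluster is comparable to the average one. Condition B2 is the self-concordance condition of \cite{Bach}. It covers normal, Poisson and binomial responses. Condition B3 covers normal and bounded random effects. Condition B5 allows $\lambda$ to diverge slowly, so that the theory reaches past the critical range $\lambda\asymp1$. If $g=O(m^2)$, then B5 holds for every design, with or without (U). Under (U) with $q=O(g^{1/2})$, it holds however slowly $m$ grows.

As in \cite{GML}, the estimators are local solutions of the likelihood equations. Fix $s_-$ and $s_+$ with $0<s_-<(1-\limsup p/g)\dot s$ and $s_+>\dot s$. Put
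\[
L=\lambda+\log k,\qquad r_s=g^{-1/2}+q/g,\qquad r_\zeta=n^{-1/2}+q/n,
\]
\[
\cN_\sigma=\{(s,\phi):\ s_-\le s\le s_+,\ |s-\dot s|\le Lr_s,\ |\phi-\dot\phi|\le L^2r_\zeta\}.
\]

\begin{theorem}\label{thmR}
Suppose Condition B holds. With probability tending to one, $\ell_R$ is finite on $\cN_\sigma$ and attains its maximum there, and every maximizer is an interior solution of $\nabla\ell_R=0$. For any such maximizer,
\begin{align}
\hat s_R&=\frac{\alpha^\top Q\alpha+B}{g-p}+o_p(g^{-1/2}),\label{Rs}\\
\hat\zeta_R&=\dot\zeta+\cI^{-1}\{\xi+\Delta(\dot s)\}+o_p(r_\zeta),\label{Rz}\\
u^\top(\hat\beta_R-\dot\beta)&=u^\top(X^\top X)^{-1}X^\top\alpha+O_p(\lambda+m^{-1/2}),\label{Rb}
\end{align}
where $u$ is any nonrandom vector with $u^\top(X^\top X)^{-1}u=1$. The term $B$ is nonrandom and $O(q/m)$. If the random effects are normal, then
\begin{equation}\label{bias}
B=\frac2{\dot s}\Big\{\sum_{i=1}^g h_i(1-h_i)\cov(v_i,\alpha_i^2)+\kappa_Q^\top\cI^{-1}\kappa_P\Big\}.
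\end{equation}
\end{theorem}

\begin{theorem}\label{thmM}
Suppose Condition B holds. With probability tending to one, $\ell_P$ attains its maximum over $\cN_\sigma$, and every maximizer is interior and gives a solution of $\nabla\ell=0$. For any such solution,
\begin{align}
\hat s&=\frac{\alpha^\top Q\alpha}{g}+O_p\Big(\frac q{gm}\Big)+o_p(g^{-1/2}),\label{Ms}\\
\hat\zeta&=\dot\zeta+\cI^{-1}\big\{\xi+\Delta\big((1-p/g)\dot s\big)\big\}+o_p(r_\zeta),\label{Mz}
\end{align}
and \eqref{Rb} holds for $\hat\beta$.
\end{theorem}

Let $\tau^2=\var(\alpha^\top Q\alpha)=2\dot s^2(g-p)+(\E\alpha_1^4-3\dot s^2)\sum_i(1-h_i)^2$.

\begin{corollary}\label{corCLT}
Suppose Condition B holds.
\begin{enumerate}
\item[(a)] $\hat s_R$ is consistent, and $\{(g-p)(\hat s_R-\dot s)-B\}/\tau\tod N(0,1)$. In particular, if $q=o(mg^{1/2})$, then
\begin{equation}\label{centred}
(g-p)(\hat s_R-\dot s)/\tau\tod N(0,1).
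\end{equation}
\item[(b)] $\hat s=(1-p/g)\dot s+o_p(1)$, so $\hat s$ is consistent if and only if $p=o(g)$. If $\lambda\to0$ or $q=O(p)$, then $g(\hat s-\dot s)/\tau\tod N(0,1)$ if and only if $p=o(g^{1/2})$.
\item[(c)] For both estimators, $\cI^{1/2}(\hat\zeta-\dot\zeta)\tod N(0,I)$ if $q=o(n^{1/2})$. For both, $u^\top(\hat\beta-\dot\beta)\tod N(0,\dot s)$ if $\lambda\to0$ and either the random effects are normal or $\max_i h_i\to0$.
\end{enumerate}
\end{corollary}

For Poisson responses $\bar w_i$ is nonrandom, so $\kappa_P=\kappa_Q=0$. Also $v_i=e^{-\alpha_i}/M_i$, where $M_i=\sum_j\exp(x_i^\top\dot\beta+w_{ij}^\top\dot\gamma)$. With normal random effects, $\cov(e^{-\alpha_i},\alpha_i^2)=\dot s^2e^{\dot s/2}$, and \eqref{bias} becomes
\begin{equation}\label{pois}
B=2\dot s\sum_i h_i(1-h_i)\E v_i=2\dot s e^{\dot s/2}\sum_i h_i(1-h_i)/M_i .
\end{equation}
The next result shows that the growth conditions for $\hat s_R$ and $\hat\zeta_R$ cannot be relaxed.

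\begin{corollary}\label{corSharp}
Suppose Condition B holds, $m_U=O(m)$, and $h_i=p/g$ for all $i$.
\begin{enumerate}
\item[(a)] For Poisson responses with normal random effects, \eqref{centred} holds if and only if $p=o(mg^{1/2})$.
\item[(b)] For Poisson responses with $p$ fixed and $\E\{e^{-\alpha_1}(1-\alpha_1-\alpha_1^2/\dot s)\}\ne0$, \eqref{centred} holds if and only if $g=o(m^2)$.
\item[(c)] Take Bernoulli responses with normal random effects, $p_w=1$, $\dot\gamma\neq0$ and $p\asymp n^{1/2}$. Then $\cI^{1/2}(\hat\gamma-\dot\gamma)\tod N(0,1)$, whereas $\cI^{1/2}(\hat\gamma_R-\dot\gamma)-\mu_n\tod N(0,1)$ for a sequence $\mu_n$ with the sign of $\dot\gamma$ and $|\mu_n|\asymp1$.
\end{enumerate}
\end{corollary}

Several comments are in order.
\begin{enumerate}
\item Take normal random effects, $p/g\to\varrho\in(0,1)$ and $g=o(m^2)$. Then $\hat s_R$ is $g^{1/2}$-consistent and asymptotically normal, while $\hat s$ converges to $(1-\varrho)\dot s$. This is the separation asked for in \cite{GML}. In this regime $\cN_\sigma$ eventually allows every $s\in[s_-,s_+]$. So when $\phi$ is known, both estimators are global maximizers over that fixed interval.

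\item Let $p$ be fixed, let the $x_i$ be bounded with $X^\top X/g$ tending to a nonsingular limit, and assume (U). Then $q=O(1)$ and $\alpha^\top Q\alpha=\sum_i\alpha_i^2+O_p(1)$. All the leading terms are now sums over independent clusters, and $\E(\xi\mid\alpha)=0$. Lyapunov's theorem therefore recovers the joint block-diagonal limit in Theorems 1 and 2 of \cite{GML}, at any relative rate of $g$ and $m$.

\item Condition A3 of \cite{GML} keeps the linear predictors in a compact set. Read literally, it makes the random effects bounded, which implies the exponential moments in B3 and excludes the normal law. Condition B needs no such compactness. In other respects it asks for more than \cite{GML}. It limits the imbalance of the cluster sizes, requires $\var(\alpha_1^2)>0$, and includes B2, which excludes the gamma family with its canonical link.

\item For normal responses, $v_i$ and $\bar w_i$ are nonrandom and \eqref{bias} vanishes, in agreement with the linear theory. The bias arises because the information in a cluster depends on its random effect.

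\item Corollary~\ref{corSharp}(b) applies, for example, to random effects taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. So the absence of a rate restriction for non-normal random effects in \cite{GML} depends on (U). A bias of order $1/m$ under misspecification is known for random-effects likelihoods \cite{AB}. Part (b) confirms it for REML.

\item Corollary~\ref{corSharp}(c) shows that REML is not better for every parameter. With equal leverages, the downward bias of $\hat s$ cancels the leading effect that estimating $\beta$ has on $\hat\gamma$. Correcting $\hat s$ removes this cancellation.
\end{enumerate}

\section{Interpreting and using the results}\label{use}

Assume in this section that the random effects are normal. If the latent vector $X\dot\beta+\alpha$ were observed, the minimum variance unbiased estimator of $\dot s$ would be $\alpha^\top Q\alpha/(g-p)$. By \eqref{Rs}, REML is asymptotically equivalent to it when $\lambda\to0$. With $z$ the appropriate standard normal quantile, the intervals with endpoints
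\[
\hat s_R\exp\big[\pm z\{2/(g-p)\}^{1/2}\big],\qquad
u^\top\hat\beta_R\pm z\{\hat s_R\,u^\top(X^\top X)^{-1}u\}^{1/2}
\]
then have the nominal limiting coverage for $\dot s$ and $u^\top\dot\beta$. If ML estimates are used in the second interval and $p/g\to\varrho$, its limiting coverage drops to $2\Phi\{z(1-\varrho)^{1/2}\}-1$.

For Poisson responses the remaining bias is easy to remove. With $y_{i\cdot}=\sum_jy_{ij}$, put
\[
\hat s_C=\hat s_R\Big\{1-\frac2{g-p}\sum_{i=1}^g\frac{h_i(1-h_i)}{1+y_{i\cdot}}\Big\}.
\]
Given $\alpha_i$, the total $y_{i\cdot}$ is Poisson with mean $1/v_i$. Hence $(1+y_{i\cdot})^{-1}$ has conditional mean $v_i(1-e^{-1/v_i})=v_i+O(v_i^2)$ and conditional second moment at most $2v_i^2$. By \eqref{pois}, the sum in $\hat s_C$ is
\[
B/(2\dot s)+O(p/m^2)+O_p(\lambda)=B/(2\dot s)+o_p(g^{1/2}).
\]
Also $(\hat s_R-\dot s)B=O_p(L^2)=o_p(g^{1/2})$. Thus $\hat s_C=\alpha^\top Q\alpha/(g-p)+o_p(g^{-1/2})$, and \eqref{centred} holds for $\hat s_C$ throughout Condition B, including the range where it fails for $\hat s_R$.

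\section{Discussion}\label{disc}

For the random-effect variance, REML tolerates $m$ times as many between-cluster covariates as ML, and in the Poisson model it tolerates no more. The two methods differ at first order once $p$ reaches $g^{1/2}$. They also differ in the opposite direction for the within-cluster coefficients once $p$ reaches $n^{1/2}$.

The results leave several cases open. We have not excluded other maxima outside $\cN_\sigma$. We have kept $p_w$ fixed and have not treated random slopes or $p/g\to1$. When $\lambda$ is much larger than B5 allows, some further restriction is needed even for $\ell_R$ to be finite. For example, with Poisson responses and a separate coefficient for each pair of clusters, one pair in which every response is zero makes the integral over $\beta$ diverge.

\appendix
\section{Proofs}

Both theorems follow from expansions of the scores after $\beta$ has been eliminated. We state these expansions, deduce Theorem~\ref{thmM} and then Theorem~\ref{thmR}, and prove the lemmas behind them in Section~\ref{lemmas}.

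\subsection{Notation and the score expansions}

Write $\delta=X(\beta-\dot\beta)\in\cX$, $t=\zeta-\dot\zeta$ and $\omega=(s,\zeta)$. Put
\[
\cB=\{\delta\in\cX:\|\delta\|_\infty\le m^{1/2}\},\qquad
\Gamma=\{\gamma:\|\gamma-\dot\gamma\|\le L^2r_\zeta\},
\]
and $\cN=\{\omega:(s,\phi)\in\cN_\sigma,\ \gamma\in\Gamma\}$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, $\ell$ is concave in $(\delta,\gamma)$.

The constants $C,c>0$ may change from line to line. Assertions about random quantities hold with probability tending to one, and \emph{all order terms are uniform on $\cN$}. The symbol $\ve$ denotes any term that is $O_p(k^{-c})$ for some $c>0$. Since $\lambda\le1$ when $g\le m$, B5 gives $L=k^{o(1)}$. So powers of $L$ are absorbed in $\ve$.

The definitions and B1 give
\begin{equation}\label{sizes}
g^{1/2}r_\zeta\le m^{-1/2}+\lambda,\quad g^{1/2}r_s/m=m^{-1}+\lambda,\quad gr_s\le nr_\zeta,\quad m_U^{1/2}r_\zeta\le2k^{-c_0/2}.
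\end{equation}
Consequently, on $\cN$,
\begin{equation}\label{sizes2}
\rho:=\lambda+g^{1/2}(\|t\|+|s-\dot s|/m)\le L^C,\qquad m_U^{1/2}\|t\|=\ve,\qquad q/m\le Lg^{1/2}.
\end{equation}

Define
\[
F_P(\omega)=\max_{\delta\in\cB}\ell,\qquad F_R(\omega)=\log\int_{\cB}e^{\ell}\,d\delta,\qquad
\zeta^*(s)=(\gamma^*(s),\phi^*)=\dot\zeta+\cI^{-1}\{\xi+\Delta(s)\}.
\]
Lemma~\ref{scores} shows that
\begin{align}
\partial_\zeta F&=-\cI\{\zeta-\zeta^*(s)\}+\ve nr_\zeta\qquad(F=F_P\text{ or }F_R),\label{Ez}\\
2s^2\partial_sF_R&=\alpha^\top Q\alpha-(g-p)s+B_0-2\kappa_Q^\top t+O_p(g|s-\dot s|/m)+\ve g^{1/2},\label{ER}\\
2s^2\partial_sF_P&=\alpha^\top Q\alpha-gs+O_p(q/m+g\|t\|+g|s-\dot s|/m)+\ve g^{1/2}.\label{EP}
\end{align}
Here $B_0=O(q/m)$ is nonrandom. Under normality it equals $2\dot s^{-1}\sum_ih_i(1-h_i)\cov(v_i,\alpha_i^2)$.

We have $\kappa_P=O(p)$, $\kappa_Q=O(g)$ and, by \eqref{means} below, $\E\partial_\zeta\ell(\dot\theta)=O(q)$. Therefore
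\begin{equation}\label{zstar}
\Delta(\dot s)=O(q),\qquad \zeta^*(\dot s)-\dot\zeta=O_p(r_\zeta),\qquad \zeta^*(s)-\zeta^*(s')=O(g|s-s'|/n).
\end{equation}
In particular $\zeta^*(s)-\dot\zeta=O_p(Lr_\zeta)$ on $\cN$.

\subsection{Proof of Theorem \ref{thmM}}

Fix $(s,\phi)\in\cN_\sigma$, and let $\gamma$ maximize $F_P$ over $\Gamma$. Since $\gamma^*(s)\in\Gamma$, we have $\{\gamma-\gamma^*(s)\}^\top\partial_\gamma F_P\ge0$. Then \eqref{Ez} and B4 give
\begin{equation}\label{gam}
\gamma=\gamma^*(s)+\ve r_\zeta .
\end{equation}
So $\gamma$ is interior to $\Gamma$. By Lemma~\ref{local}, the corresponding $\delta$ is interior to $\cB$. By concavity, these points are exactly the global maximizers of $\ell$ over $(\delta,\gamma)$. Hence $\ell_P=\max_\Gamma F_P$, and maximizing $\ell_P$ over $\cN_\sigma$ is the same as maximizing $F_P$ over $\cN$.

Let $(\hat s,\hat\zeta)$ be a maximizer. The same first-order inequality gives $\hat\zeta=\zeta^*(\hat s)+\ve r_\zeta$. By \eqref{zstar}, $\|\hat\zeta-\dot\zeta\|=O_p(r_\zeta+|\hat s-\dot s|/m)$.

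The point $s^\dagger=\alpha^\top Q\alpha/g=(1-p/g)\dot s+O_p(g^{-1/2})$ is an admissible value of $s$, so $(\hat s-s^\dagger)\partial_sF_P\ge0$. Insert \eqref{EP}, and use $|\hat s-\dot s|\le|\hat s-s^\dagger|+O_p(r_s)$ with \eqref{sizes}. This gives
\[
g|\hat s-s^\dagger|\le O_p(q/m+g|\hat s-s^\dagger|/m)+\ve g^{1/2},
\]
which proves \eqref{Ms}. Thus $\hat s=(1-p/g)\dot s+O_p(Lg^{-1/2})$, and \eqref{zstar} gives \eqref{Mz}. It also follows that $\hat s-\dot s=O_p(r_s)$ and $\hat\zeta-\dot\zeta=O_p(r_\zeta)$, and that the maximizer is interior.

At this point $\rho=O_p(\lambda+m^{-1/2})$ by \eqref{sizes}. Now $u^\top(\hat\beta-\dot\beta)=\tilde u^\top\hat\delta$ for the unit vector $\tilde u=X(X^\top X)^{-1}u\in\cX$. So \eqref{Rb} for $\hat\beta$ follows from Lemma~\ref{local}(a). \qed

\subsection{Proof of Theorem \ref{thmR}}

Let $\tilde\ell_R(s,\phi)=\log\int_\Gamma e^{F_R}d\gamma$, and let $\E_\Gamma$ denote expectation under the density on $\Gamma$ proportional to $e^{F_R}$. The vector field $\{\gamma-\gamma^*(s)\}e^{F_R}$ points out of $\Gamma$ on its boundary. So the divergence theorem gives $-\E_\Gamma[\{\gamma-\gamma^*(s)\}^\top\partial_\gamma F_R]\le p_w$. With \eqref{Ez} this yields
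\begin{equation}\label{gpost}
\{\E_\Gamma\|\gamma-\gamma^*(s)\|^2\}^{1/2}=O_p(n^{-1/2})+\ve r_\zeta .
\end{equation}
By Markov's inequality, the set $\|\gamma-\dot\gamma\|>L^2r_\zeta/3$ has mass $O_p(1/L)$ under this density. Combine this with Lemma~\ref{local}(c), and apply Lemma~\ref{borell} to the measure $e^\ell d\delta\,d\gamma$ and the body $\cB\times\Gamma$, centred at $(0,\dot\gamma)$. We conclude that $\ell_R$ is finite and that, up to an additive Jacobian constant,
\begin{equation}\label{trunc}
\sup_{\cN_\sigma}|\ell_R-\tilde\ell_R|=o_p(1).
\end{equation}
Apart from a smooth factor, $e^{\ell_R}$ is a Laplace transform in $(1/s,1/\phi)$. Its integrand is dominated on the rectangle $\cN_\sigma$ by the sum of its values at the corners. Hence $\ell_R$ is continuous on $\cN_\sigma$ and differentiable in its interior.

Next, $\partial_s\tilde\ell_R=\E_\Gamma\partial_sF_R$. By \eqref{gpost}, \eqref{zstar} and \eqref{sizes}, and because $\kappa_Q^\top\cI^{-1}\xi=O_p(gn^{-1/2})$,
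\[
\kappa_Q^\top\E_\Gamma t=\kappa_Q^\top\cI^{-1}\Delta(\dot s)+O(g|s-\dot s|/m)+\ve g^{1/2}.
\]
Define
\[
B=B_0-2\kappa_Q^\top\cI^{-1}\Delta(\dot s),\qquad s^*=\frac{\alpha^\top Q\alpha+B}{g-p}.
\]
Then $B=O(q/m)$. Under normality $\Delta(\dot s)=-\kappa_P/\dot s$, so $B$ is given by \eqref{bias}. Since $s^*-\dot s=O_p(Lg^{-1/2})$, expansion \eqref{ER} becomes
\[
2s^2\partial_s\tilde\ell_R=-(g-p)(s-s^*)\{1+O_p(1/m)\}+\ve g^{1/2}.
\]
Integrating from $s^*$ gives
\[
\tilde\ell_R(s,\phi)-\tilde\ell_R(s^*,\phi)\le-cg(s-s^*)^2+\ve g^{1/2}|s-s^*| .
\]
At $(\hat s_R,\hat\phi_R)$ the left side is at least $-o_p(1)$, by \eqref{trunc}. This proves \eqref{Rs}.

In the same way, \eqref{Ez} gives
\[
\tilde\ell_R(s,\phi)-\tilde\ell_R(s,\phi^*)\le-cn(\phi-\phi^*)^2+\ve nr_\zeta|\phi-\phi^*|,
\]
so $\hat\phi_R=\phi^*+o_p(r_\zeta)$. By \eqref{gam} and \eqref{zstar}, $\hat\gamma_R=\gamma^*(\dot s)+o_p(r_\zeta)$. This proves \eqref{Rz}. Finally, $\hat s_R-\dot s=O_p(r_s)$, $\hat s_R$ is consistent, and $\hat\zeta_R-\dot\zeta=O_p(r_\zeta)$. So the maximizer is interior, and \eqref{Rb} follows as for ML. \qed

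\subsection{Lemmas for the estimating functions}\label{lemmas}

An \emph{envelope} $W_i\ge1$ is a random variable that does not depend on $(\delta,\omega)$ and whose moments of each order are bounded, uniformly in $i$ and along the sequence. Envelopes may change from line to line. By Markov's inequality, $\sum_ic_iW_i=O_p(\sum_ic_i)$ for nonrandom $c_i\ge0$. By the Marcinkiewicz--Zygmund inequality, a linear combination of independent centred variables that are bounded by envelopes is at most an envelope times the Euclidean norm of the coefficients.

Put
\[
\Lambda_i(z)=\sum_j\log f(y_{ij};x_i^\top\dot\beta+w_{ij}^\top\gamma+\alpha_i+z,\phi),\qquad
\psi_i(z)=\Lambda_i(z)-\frac{(z+\alpha_i-\delta_i)^2}{2s}.
\]
Then $\ell=\sum_i\ell_i$ with $\ell_i=\log\int(2\pi s)^{-1/2}e^{\psi_i(z)}dz$. Let $\E_i$, $\var_i$ and $\cov_i$ refer to the density in $z$ proportional to $e^{\psi_i}$. Define
\[
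e_i=\E_iz,\qquad V_i=\var_iz,\qquad \chi_i=\partial_\zeta\ell_i=\E_i\partial_\zeta\Lambda_i .
\]
Direct differentiation gives
\begin{equation}\label{exact}
s\,\partial_{\delta_i}\ell_i=\alpha_i+e_i-\delta_i,\qquad s\,\partial_{\delta_i}e_i=V_i,\qquad
2s^2\partial_s\ell_i=(\alpha_i+e_i-\delta_i)^2+V_i-s .
\end{equation}
A superscript $0$ denotes evaluation at the true parameter, after any differentiation. Let $S_i=\dot\phi^{-1}\sum_j\{y_{ij}-b'(\dot\eta_{ij})\}$. Condition B is assumed from here on.

\begin{lemma}\label{cluster}
There are envelopes $W_i$, each depending only on cluster $i$, with the following properties.

(a) Let $H_i$ be any of $m_i^{1/2}e_i$, $m_iV_i$ and $m_i^{-1/2}\chi_i$. For $|\delta_i|\le m_i^{1/2}$, $s\in[s_-,s_+]$ and $\|t\|\le m_i^{-1/2}$,
\[
\|\partial_{\delta_i}^j\partial_\zeta^lH_i\|\le W_im_i^{(l-j)/2}\quad(j+l\le2),\qquad
\|\partial_s\partial_\zeta^lH_i\|\le W_i(1+|\delta_i|)m_i^{(l-1)/2}\quad(l\le1),
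\]
and $\partial_s\chi_i=s^{-2}(\alpha_i-\delta_i)\partial_\zeta e_i+O(W_im_i^{-1/2})$.

(b) At the true parameter,
\begin{gather*}
e_i^0=v_iS_i+O(W_im_i^{-1}),\qquad V_i^0=v_i+O(W_im_i^{-3/2}),\qquad \partial_\zeta e_i^0=-\bar w_i+O(W_im_i^{-1/2}),\\
\chi_i^0=\xi_i+O(W_i),\qquad \partial_\zeta\chi_i^0=-\var(\xi_i\mid\alpha_i)+O(W_im_i^{1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
Condition B2 implies
\begin{equation}\label{selfc}
e^{-C|z|}\le\frac{b''(\eta+z)}{b''(\eta)}\le e^{C|z|},\qquad
|b''(\eta+z)-b''(\eta)|\le C|b'(\eta+z)-b'(\eta)| .
\end{equation}
So $b$ and its first three derivatives grow at most exponentially. Also, the conditional cumulant generating function of $y_{ij}-b'(\dot\eta_{ij})$ is at most $Cu^2b''(\dot\eta_{ij})$ for $|u|\le1$. By B3, these residuals have bounded moments of every order.

Apply the Marcinkiewicz--Zygmund inequality conditionally on $\alpha_i$, and then the mean value theorem in $\zeta$. At $z=0$, the first derivatives of $\Lambda_i$ in $(z,\zeta)$ are $O(W_im_i^{1/2})$, and the second and third are $O(W_im_i)$. At the true parameter the second derivatives are within $O(W_im_i^{1/2})$ of their conditional means.

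Let $J=-\Lambda_i''$, $D(z)=\int_0^zJ$, and
\[
G(z)=\psi_i'(0)-\psi_i'(z)=D(z)+z/s .
\]
Then $m_i/W_i\le J(0)\le W_im_i$ and $|\psi_i'(0)|\le W_im_i^{1/2}$. The increments of $b'$ that make up $D(z)$ all have the sign of $z$. So the sum of their absolute values is $\phi|D(z)|$, and \eqref{selfc} gives
\begin{equation}\label{JD}
|J(z)-J(0)|\le C|D(z)|,\qquad cJ(0)\min(|z|,1)\le|D(z)|\le|G(z)| .
\end{equation}

Write $Y=O_*(A)$ if, for each $r$, $(\E_i\|Y\|^r)^{1/r}\le W_iA$ for some envelope. The density $e^{\psi_i}$ has Gaussian tails and the integrands grow at most exponentially, so we may integrate by parts. For even $r$,
\[
\E_iG^r=\psi_i'(0)\E_iG^{r-1}+(r-1)\E_i(G^{r-2}G'),\qquad 0<G'\le W_im_i+C|G| .
\]
H\"older's inequality now gives $G=O_*(m_i^{1/2})$. If $|z|\le1$, then $|z|\le C|G|/J(0)$ by \eqref{JD}. If $|z|>1$, then $C|G|/J(0)\ge1$, so $|z|\le s|G|\le C|G|^3/J(0)^2$. Hence $z=O_*(m_i^{-1/2})$.

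It follows that $|\Lambda_i(z)-\Lambda_i(0)|\le|z|\{|\Lambda_i'(0)|+|D(z)|\}=O_*(1)$. The first two $\gamma$-derivatives of this difference are $O(|D(z)|)$, and the third is $O\{J(z)+J(0)\}$. Each $\phi$-derivative only multiplies it by a bounded factor. Thus
\begin{equation}\label{Lam}
\partial_\zeta^l\Lambda_i(z)=O_*(m_i^{l/2})\quad(l=1,2,3),\qquad
\partial_\zeta^2\Lambda_i(z)=\partial_\zeta^2\Lambda_i(0)+O_*(m_i^{1/2}).
\end{equation}

For a function $Y$ of $(z,\zeta)$,
\begin{gather*}
\partial_{\delta_i}\E_iY=\cov_i(Y,z)/s,\qquad
\partial_\zeta\E_iY=\E_i\partial_\zeta Y+\cov_i(Y,\partial_\zeta\Lambda_i),\\
\partial_s\E_iY=\cov_i\{Y,z^2+2z(\alpha_i-\delta_i)\}/(2s^2).
\end{gather*}
So a derivative in $\delta_i$, $\zeta$ or $s$ contributes a factor $m_i^{-1/2}$, $m_i^{1/2}$ or $(1+|\delta_i|)m_i^{-1/2}$, respectively. Since $\partial_\zeta e_i=\cov_i(z,\partial_\zeta\Lambda_i)$, this proves all of (a).

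At the true parameter, \eqref{JD} gives $|D(z)-z/v_i|\le C|zD(z)|=O_*(1)$. The same bound holds when the terms of $D$ are weighted by $w_{ij}$. Hence
\[
G=z/v_i+O_*(1),\qquad \partial_\zeta\Lambda_i(z)=\partial_\zeta\Lambda_i(0)-\bar w_iz/v_i+O_*(1).
\]
Integration by parts gives $\E_iG=\psi_i'(0)=S_i-\alpha_i/\dot s$ and $\cov_i(z,G)=1$. These yield the expansions of $e_i^0$ and $V_i^0$, and then those of $\partial_\zeta e_i^0$ and $\chi_i^0$. Finally, by \eqref{Lam},
\[
\partial_\zeta\chi_i^0=\E_i\partial_\zeta^2\Lambda_i+\var_i\partial_\zeta\Lambda_i
=\E\{\partial_\zeta^2\Lambda_i(0)\mid\alpha_i\}+\bar w_i\bar w_i^\top/v_i+O(W_im_i^{1/2}).
\]
By the Bartlett identities, the two leading terms sum to $-\var(\xi_i\mid\alpha_i)$.
\end{proof}

Put $a=\alpha+e^0$, $\bar e=\E e^0$, $\tilde a=a-\bar e$ and $\pi_i=\E(a_i^2+V_i^0)-\dot s$. The variables $S_i$ and $\xi_i$ have conditional mean zero given $\alpha_i$. So Lemma~\ref{cluster}(b) shows that $\bar e_i$, $\E(\alpha_ie_i^0)$ and $\pi_i$ are $O(1/m)$, and that $\E\chi_i^0=O(1)$.

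By \eqref{exact}, condition (U) says that $P\bar e=0$, $\sum_i\pi_i=0$ and $\sum_i\E\chi_i^0=0$. Under normality, $\alpha_i+z$ has under $\E_i$, at the true parameter, the conditional law of the random effect given the responses. In that case $\bar e_i$, $\pi_i$ and $\E\chi_i^0$ all vanish. By the definition of $q$, in every case
\begin{equation}\label{means}
\|P\bar e\|=O(\lambda),\qquad \sum_i\pi_i=O(q/m),\qquad \E\partial_\zeta\ell(\dot\theta)=O(q).
\end{equation}

\begin{lemma}\label{poly}
Let the pairs $(Y_i,Z_i)$ be independent and bounded by envelopes, with $\E Z_i=0$. Let $M$ and $N$ be nonrandom matrices of bounded operator norm. Then
\begin{align*}
\text{(a)}\quad&\sum_iY_i(MZ)_i=\sum_iM_{ii}\E(Y_iZ_i)+O_p(g^{1/2}),\\
\text{(b)}\quad&\sum_iY_i(MZ)_i(NZ)_i=\sum_iM_{ii}N_{ii}\cov(Y_i,Z_i^2)+\sum_{i,j}M_{ij}N_{ij}\E Y_i\E Z_j^2+O_p(g^{1/2}).
\end{align*}
\end{lemma}

\begin{proof}
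The leading terms are the means, so it suffices to show that the variances are $O(g)$. Write $Y_i=\E Y_i+Y_i'$.

In (a), the part containing $\E Y_i$ is a linear form in $Z$ whose coefficient vector has norm $O(g^{1/2})$. In the rest, the diagonal terms are independent. The terms $M_{ij}Y_i'Z_j$ with $i\ne j$ are uncorrelated for different sets $\{i,j\}$, and $\sum_{i,j} M_{ij}^2=O(g)$.

In (b), the part containing $\E Y_i$ is a quadratic form in $Z$ with a matrix of bounded norm, so (a) applies. Split the rest, $\sum_{i,j,l}M_{ij}N_{il}Y_i'Z_jZ_l$, according to which indices coincide. The terms with $i=j=l$ are independent. Those with exactly one of $j,l$ equal to $i$ have the form (a). Those with $j=l\ne i$ give a sum of independent terms with bounded coefficients, plus a form (a) in $Z_j^2-\E Z_j^2$; here we use that the entrywise product of $M$ and $N$ has bounded norm. Terms with three distinct indices are uncorrelated for different sets $\{i,j,l\}$, and $\sum_{i,j,l} M_{ij}^2N_{il}^2=O(g)$.
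\end{proof}

The next lemma removes the truncation from the REML integral. It combines Borell's inequality \cite{Bor} with a continuity argument.

\begin{lemma}\label{borell}
Let $\mu$ be a measure on $\mathbb R^d$ with a positive, continuous, log-concave density, not assumed integrable. Let $A$ be a symmetric convex body. If $\mu(A\setminus\frac13A)\le\epsilon\mu(A)$ with $0<\epsilon<1/6$, then $\mu(\mathbb R^d)\le\mu(A)/(1-2\epsilon)$.
\end{lemma}

\begin{proof}
For $u\ge1$, let $\mu_u$ be the normalized restriction of $\mu$ to $uA$, and let $x_u=1-\mu_u(\frac13A)$. The midpoint of a point outside $A$ and a point of $\frac13A$ lies outside $\frac13A$. Log-concavity of $\mu_u$ therefore gives $x_u^2\ge\mu_u(A^c)(1-x_u)$. Hence
\[
x_u\le\epsilon+x_u^2/(1-x_u).
\]
This inequality fails at $x_u=2\epsilon$. Since $x_u$ is continuous and $x_1\le\epsilon$, we have $x_u<2\epsilon$ for all $u$. Let $u\to\infty$.
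\end{proof}

Put $h=q/g$, so that $h_i\le h\le1$ and $gh^2=\lambda^2m^2$. Let $\bar V=\diag(\E V_i^0)$. Let $K$ be the inverse of $P(I-\bar V/\dot s)P$ on $\cX$, extended by zero, and put $\delta^\circ=K\tilde a$. Then $K=PKP$ and $\|K-P\|=O(1/m)$. Consequently
\[
K_{ii}=h_i\{1+O(1/m)\},\qquad \sum_jK_{ij}^2\le Ch_i,\qquad |\delta_i^\circ|\le W_ih^{1/2}.
\]

Let $\nu$ be the probability measure on $\cB$ with density proportional to $e^{\ell}$. To treat both methods together, $\av{\cdot}$ denotes expectation under $\nu$ in the REML case, and evaluation at the maximizer of $\ell$ over $\cB$ in the ML case. From now on $\nabla$ is the gradient in $\delta$ within $\cX$.

\begin{lemma}\label{local}
For all $\omega\in\cN$, $\nabla^2\ell\preceq-cI$ on $\cB$. Moreover, in both cases the following hold.

(a) $\|\av\delta-\delta^\circ\|=O_p(\rho)$. For a nonrandom unit vector $\tilde u\in\cX$, $\tilde u^\top\av\delta=\tilde u^\top\alpha+O_p(\rho+m^{-1/2})$.

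(b) $\av{\delta_i^2}\le O_p(L^C)W_ih$, with the $O_p$ factor common to all $i$. For any envelopes, $\sum_iW_i\av{1+|\delta_i|}=O_p(g)$.

(c) The maximizer over $\cB$ is interior, and $\nu(\cB\setminus\frac13\cB)\le2g\exp\{-c(gm)^{1/4}\}$.
\end{lemma}

\begin{proof}
\emph{Curvature.} By \eqref{exact}, $\nabla^2\ell=-s^{-1}P\{I-\diag(V_i)/s\}P$, and $0\le V_i\le W_i/m$ on $\cB$ for the envelopes of Lemma~\ref{cluster}. For independent centred $Y_i$,
\begin{equation}\label{frob}
\E\|P\diag(Y_i)P\|_F^2=\sum_ih_i^2\E Y_i^2\le\lambda^2m^2\max_i\E Y_i^2 .
\end{equation}
The variables $W_i1\{W_i>m^{1/2}\}$ have second moments $O(m^{-2})$. Centring them and applying \eqref{frob} gives $\|P\diag(W_i)P\|\le m^{1/2}+O(1/m)+O_p(\lambda)=o_p(m)$. This proves the curvature bound.

\emph{A linear approximation to the gradient.} By \eqref{exact}, on $\cB$,
\[
s\nabla\ell=-K^{-1}(\delta-\delta^\circ)+Pr(\delta),\qquad r(\delta)=\bar e+\tilde V\delta/\dot s+r'(\delta).
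\]
Here $\tilde V=\diag(V_i^0)-\bar V$ and $r_i'=e_i-e_i^0-V_i^0\delta_i/\dot s$. By Lemma~\ref{cluster}(a),
\[
|r_i'|\le W_i\{\|t\|+(1+|\delta_i|)|s-\dot s|/m+m^{-3/2}\delta_i^2\}.
\]

Put $\delta=\delta^\circ+(sK)^{1/2}Z$, where $Z$ is an independent standard normal vector in the REML case and $Z=0$ in the ML case. We claim that
\begin{equation}\label{fisher}
\E_Z\{\|Pr(\delta)\|^21_{\cB}(\delta)\}=O_p(\rho^2).
\end{equation}
The term $\bar e$ is covered by \eqref{means}. Since $\E_Z\delta_i^4\le W_ih^2$, the term $r'$ contributes $O_p(\rho^2+gh^2m^{-3})=O_p(\rho^2)$. By \eqref{frob}, $\E_Z\|P\tilde VK^{1/2}Z\|^2=O_p(\lambda^2)$. It remains to bound
\[
P\tilde V\delta^\circ=\sum_{i,j}P_{\cdot i}K_{ij}\tilde V_{ii}\tilde a_j ,
\]
where $P_{\cdot i}$ is the $i$th column of $P$. The diagonal part has squared norm at most $\sum_iK_{ii}^2\tilde V_{ii}^2\tilde a_i^2=O_p(\lambda^2)$. The other terms are uncorrelated for different sets $\{i,j\}$, so their sum has second moment at most $Cm^{-2}\sum_{i,j}h_iK_{ij}^2=O(\lambda^2)$. This proves \eqref{fisher}.

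We also have $\E\sum_i(\delta_i^\circ)^8\le Cgh^4\le C\lambda^2m^2$. Hence $\|\delta^\circ\|_\infty=o_p(m^{1/2})$. Further, $m/h\ge m$ and $m/h=g^{1/2}/\lambda$. So $(m/h)^3\ge gm/\lambda^2$, and eventually $m/h\ge(gm)^{1/4}$.

\emph{The ML case.} Since $\delta^\circ\in\cB$, strong concavity gives $\|\av\delta-\delta^\circ\|\le C\|\nabla\ell(\delta^\circ)\|=O_p(\rho)$.

\emph{The REML case.} We use two standard facts about a probability measure $\nu$ on a convex body whose log-density has Hessian at most $-cI$ \cite{BL,OV}. First, the logarithmic Sobolev and Talagrand inequalities bound the Wasserstein distance from any probability measure $\mu$ with a smooth positive density on that body:
\[
\mathcal W_2(\mu,\nu)^2\le c^{-2}\int\|\nabla\log(d\mu/d\nu)\|^2d\mu .
\]
Second, a linear functional of norm one deviates from its mean under $\nu$ by more than $x$ with probability at most $2e^{-cx^2/2}$. The use of these inequalities for Laplace approximations is taken from \cite{Deh,KGB}.

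Let $\mu$ be $N(\delta^\circ,sK)$ conditioned on $\cB$. The discarded mass is at most $2ge^{-cm/h}$, so the mean of $\mu$ is within $O(\lambda)$ of $\delta^\circ$. Also $\nabla\log(d\mu/d\nu)=-Pr/s$. The distance between the means is at most $\mathcal W_2(\mu,\nu)$, so \eqref{fisher} gives $\|\av\delta-\delta^\circ\|=O_p(\rho)$.

\emph{Conclusion.} The difference $\tilde u^\top(\delta^\circ-\alpha)=\tilde u^\top(e^0-\bar e)+\tilde u^\top(K-P)\tilde a$ is centred with variance $O(1/m)$. This completes (a).

The functional $\delta\mapsto\delta_i$ has norm at most $h^{1/2}$ on $\cX$. So $|\av{\delta_i}-\delta_i^\circ|\le h^{1/2}\|\av\delta-\delta^\circ\|$. By the second fact,
\[
\nu(|\delta_i-\av{\delta_i}|>x)\le2e^{-cx^2/h}.
\]
These give the first bound in (b). The second follows because $\sum_iW_i|\av{\delta_i}-\delta_i^\circ|=O_p(g^{1/2}\rho)$ by the Cauchy--Schwarz inequality. Finally $\|\av\delta\|_\infty=o_p(m^{1/2})$, and taking $x=m^{1/2}/6$ proves (c).
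\end{proof}

\begin{lemma}\label{scores}
Expansions \eqref{Ez}--\eqref{EP} hold with
\[
B_0=B_1+\frac2{\dot s}\sum_ih_i(1-h_i)\cov(v_i,\alpha_i^2),\qquad
B_1=\sum_i(1-h_i)\pi_i-\|P\bar e\|^2+\sum_ih_i\bar e_i^2 .
\]
Moreover $B_0=O(q/m)$, and $B_1=0$ under normality.
\end{lemma}

\begin{proof}
The last sentence follows from \eqref{means} and the bounds preceding it. In both cases $\partial_\omega F=\av{\partial_\omega\ell}$. For $F_P$ this holds because the maximizer is unique and interior.

\emph{Step 1: the score for $\zeta$.} Move from $(0,\dot s,\dot\zeta)$ to $(\delta_i,s,\zeta)$ one argument at a time, in that order. We have $\partial_{\delta_i}\chi_i=\partial_\zeta e_i/s$. During the first two moves, $\partial_\zeta e_i=\partial_\zeta e_i^0+O\{W_i(1+|\delta_i|)m^{-1/2}\}$. Lemma~\ref{cluster}(a) therefore gives
\[
\chi_i=\chi_i^0+\Big(\frac{\alpha_i}{\dot s}-\frac{\alpha_i-\delta_i}{s}\Big)\partial_\zeta e_i^0+(\partial_\zeta\chi_i^0)t+R_i,
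\]
where
\[
\|R_i\|\le W_i\big[m^{-1/2}\{\delta_i^2+(1+\delta_i^2)|s-\dot s|\}+m_i^{1/2}(1+|\delta_i|)\|t\|+m_i^{3/2}\|t\|^2\big].
\]
By Lemma~\ref{local}(b), \eqref{sizes} and \eqref{sizes2},
\[
\sum_i\av{\|R_i\|}=\ve(q+g|s-\dot s|+n\|t\|)=\ve nr_\zeta .
\]

Lemma~\ref{cluster}(b) and independence of the clusters give
\begin{gather*}
\sum_i\chi_i^0=\xi+\E\partial_\zeta\ell(\dot\theta)+O_p(g^{1/2}),\qquad
\sum_i\alpha_i\partial_\zeta e_i^0=-(\kappa_P+\kappa_Q)+\ve g,\\
\sum_i\partial_\zeta\chi_i^0=-\cI+O_p\{(m_Un)^{1/2}+nm^{-1/2}\}=-\cI+\ve n .
\end{gather*}
In the remaining sum, replace $\av\delta$ by $\delta^\circ$ using Lemma~\ref{local}(a), and apply Lemma~\ref{poly}(a):
\[
\sum_i\av{\delta_i}\partial_\zeta e_i^0=-\kappa_P+O(pm^{-1/2})+O_p\{g^{1/2}(1+\rho)\}.
\]
The error $\ve g$ is multiplied by $1/\dot s-1/s=O(Lr_s)$, and the error $\ve n$ is multiplied by $t$. So every error is $\ve nr_\zeta$, and summing proves \eqref{Ez}.

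\emph{Step 2: reduction of the score for $s$.} Let
\[
T=\|Q(\alpha+e)\|^2+\sum_i(1-h_i)V_i .
\]
We have $Q\delta=0$ and $P(\alpha+e-\delta)=s\nabla\ell$. So \eqref{exact} gives the exact identities
\begin{align*}
2s^2\partial_s\ell&=T-gs+\sum_ih_iV_i+s^2\|\nabla\ell\|^2\\
&=T-(g-p)s+s^2(\|\nabla\ell\|^2+\tr\nabla^2\ell).
\end{align*}
In the ML case $\nabla\ell=0$, and the first line gives
\begin{equation}\label{TP}
2s^2\partial_sF_P=\av T-gs+O_p(p/m).
\end{equation}

In the REML case, let $\varphi(\delta)=\min\{1,\frac32(1-\|\delta\|_\infty m^{-1/2})\}$. This function has a bounded Lipschitz constant, equals one on $\frac13\cB$, and vanishes on the boundary of $\cB$. Integration by parts gives
\[
\av{\varphi(\|\nabla\ell\|^2+\tr\nabla^2\ell)}=-\av{\nabla\varphi^\top\nabla\ell}.
\]
On $\cB$, $\|\nabla\ell\|^2+|\tr\nabla^2\ell|=O_p(gm)$. By Lemma~\ref{local}(c), the region outside $\frac13\cB$ thus contributes $o_p(1)$ to each side, with or without the factor $\varphi$. Therefore
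\begin{equation}\label{TR}
2s^2\partial_sF_R=\av T-(g-p)s+o_p(1).
\end{equation}

\emph{Step 3: $T$ at the true parameter.} We have
\[
T^0-\alpha^\top Q\alpha=2\alpha^\top Qe^0+(e^0+\bar e)^\top Q(e^0-\bar e)+\bar e^\top Q\bar e+\sum_i(1-h_i)V_i^0 .
\]
By Lemma~\ref{poly}(a), this is within $O_p\{(g/m)^{1/2}\}$ of its mean. That mean is $B_1$, because $\E\|Qa\|^2=\|Q\bar e\|^2+\sum_i(1-h_i)\var a_i$. So
\begin{equation}\label{T0}
T^0=\alpha^\top Q\alpha+B_1+\ve g^{1/2}.
\end{equation}

\emph{Step 4: the change in $T$.} Put $d=e-e^0$ and $A=Q\tilde a+\bar e$. Then $|A_i|\le W_i$ and $Qa=A-P\bar e$. With $\Psi_i=2A_ie_i+(1-h_i)V_i$,
\[
T-T^0=\sum_i(\Psi_i-\Psi_i^0)-2\bar e^\top Pd+\|Qd\|^2 .
\]
Lemma~\ref{cluster}(a) gives $|d_i|\le W_i\{|\delta_i|/m+\|t\|+(1+|\delta_i|)|s-\dot s|/m\}$. Hence $\av{\|d\|^2}=O_p\{L^C(1+q/m^2)\}$. By \eqref{means}, the last two terms of the display therefore contribute $\ve g^{1/2}$.

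The function $m_i^{1/2}\Psi_i$ obeys the bounds on $H_i$ in Lemma~\ref{cluster}(a). So
\[
\Psi_i-\Psi_i^0=\delta_i\partial_{\delta_i}\Psi_i^0+t^\top\partial_\zeta\Psi_i^0
+O(W_i)\{m^{-3/2}\delta_i^2+m_i^{1/2}\|t\|^2+(1+|\delta_i|)|s-\dot s|/m\}.
\]
By Lemma~\ref{local}(b) and \eqref{sizes2}, the remainders contribute $\ve g^{1/2}+O_p(g|s-\dot s|/m)$.

For the term in $t$, note that $A_i=(Q\alpha)_i+O(W_im^{-1/2})$. Lemma~\ref{cluster} then gives $\partial_\zeta\Psi_i^0=-2\bar w_i(Q\alpha)_i+O(W_im^{-1/2})$. By Lemma~\ref{poly}(a),
\[
\sum_it^\top\partial_\zeta\Psi_i^0=-2\kappa_Q^\top t+\ve g\|t\|=-2\kappa_Q^\top t+\ve g^{1/2}.
\]

For the term in $\delta$, we have $\partial_{\delta_i}\Psi_i^0=O(W_i/m)$. Replacing $\av\delta$ by $\delta^\circ=K\tilde a$ thus costs $O_p(g^{1/2}\rho/m)=\ve g^{1/2}$. Next,
\[
\partial_{\delta_i}\Psi_i^0=2\dot s^{-1}V_i^0(Q\tilde a)_i+Y_i,
\]
where $Y_i=2\bar e_iV_i^0/\dot s+(1-h_i)\partial_{\delta_i}V_i^0=O(W_im^{-3/2})$ depends only on cluster $i$. Lemma~\ref{poly}(a) gives $\sum_iY_i\delta_i^\circ=O_p\{m^{-3/2}(p+g^{1/2})\}=\ve g^{1/2}$. Lemma~\ref{poly}(b) gives
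\[
\sum_iV_i^0(Q\tilde a)_i(K\tilde a)_i=\sum_i(1-h_i)K_{ii}\cov(V_i^0,\tilde a_i^2)+\sum_{i,j}Q_{ij}K_{ij}\E V_i^0\E\tilde a_j^2+O_p(g^{1/2}/m).
\]
By Lemma~\ref{cluster}(b), the first sum on the right is $\sum_ih_i(1-h_i)\cov(v_i,\alpha_i^2)+O(pm^{-3/2})$. For the second, we have $\E\tilde a_j^2=\dot s+O(1/m)$ and $\sum_jQ_{ij}K_{ij}=(QK)_{ii}=0$. Also $\sum_{i,j}|Q_{ij}K_{ij}|\le\tr K+\|P\|_F\|K\|_F=O(p)$. So the second sum is $O(p/m^2)$.

Collecting these terms with \eqref{T0}, we obtain
\[
\av T=\alpha^\top Q\alpha+B_0-2\kappa_Q^\top t+O_p(g|s-\dot s|/m)+\ve g^{1/2}.
\]
Substitution in \eqref{TR} and \eqref{TP} proves \eqref{ER} and \eqref{EP}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{corCLT}]
We use the central limit theorem for quadratic forms in \cite[Section~5]{J96}. For independent, identically distributed, centred $\alpha_i$ with $0<\var(\alpha_1^2)<\infty$, and symmetric $A$ with $\|A\|^2/\tr A^2\to0$, it states that the standardized form $\alpha^\top A\alpha$ is asymptotically $N(0,1)$. This applies to $A=Q$. Moreover
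\[
\tau^2=2\dot s^2\sum_{i\ne j}Q_{ij}^2+\var(\alpha_1^2)\sum_iQ_{ii}^2\asymp g .
\]
Part (a) now follows from \eqref{Rs}. Part (b) follows by rewriting \eqref{Ms} as
\[
g(\hat s-\dot s)=\{\alpha^\top Q\alpha-(g-p)\dot s\}-p\dot s+O_p(q/m)+o_p(g^{1/2}).
\]
For (c), both values of $\Delta$ in the theorems are $O(q)$. Lyapunov's condition for $\xi$ holds because $\E\|\xi_i\|^4\le Cm_i^2$ and $m_U/n\to0$. The coefficient of $\alpha_i$ in \eqref{Rb} is at most $h_i^{1/2}$ in absolute value, so Lindeberg's condition holds there when $\max_ih_i\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corSharp}]
By Corollary~\ref{corCLT}(a), the limit \eqref{centred} holds if and only if $B=o(g^{1/2})$. In (a), formula \eqref{pois} gives $B\asymp p/m$, which proves the claim.

In (b), use the notation of the proof of Lemma~\ref{cluster} at the true parameter. Here $D(z)=(e^z-1)/v_i$, and $|e^z-1-z-z^2/2|\le Cz^2|e^z-1|$. So $G=(z+z^2/2)/v_i+O_*(m^{-1/2})$. By Lemma~\ref{cluster}(b), $\E_iz^2=v_i^2S_i^2+v_i+O(W_im^{-3/2})$, and $\E(S_i^2\mid\alpha_i)=1/v_i$. Taking conditional means in $\E_iG=S_i-\alpha_i/\dot s$ gives
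\[
\E(e_i^0\mid\alpha_i)=-v_i(1+\alpha_i/\dot s)+O(W_im^{-3/2}).
\]
Therefore
\[
\pi_i=\E(2\alpha_ie_i^0+\E_iz^2)=2M_i^{-1}\E\{e^{-\alpha_1}(1-\alpha_1-\alpha_1^2/\dot s)\}+O(m^{-3/2}).
\]
Since $\kappa_Q=0$ and $p$ is fixed, $B=\sum_i\pi_i+O(1/m+g/m^2)$. So $|B|\asymp g/m$, which proves (b).

In (c), put $\kappa=\sum_i\E(\alpha_i\bar w_i)$. Then $\kappa_P=(p/g)\kappa$ and $\kappa_Q=(1-p/g)\kappa$. Hence $\Delta((1-p/g)\dot s)=0$ and $\Delta(\dot s)=-p\kappa/(g\dot s)$. As $r_\zeta\asymp n^{-1/2}$, the two limits follow from \eqref{Mz} and \eqref{Rz}, with $\mu_n=\cI^{-1/2}\Delta(\dot s)$. It remains to show that $-\operatorname{sign}(\dot\gamma)\kappa\asymp g$.

Let $o_{ij}\ge c/m_i$ be the weights in $\bar w_i=\sum_jo_{ij}w_{ij}$, and let $\sigma_i^2$ be the empirical variance of the $w_{ij}$ in cluster $i$. Since $b'''/b''=1-2b'$,
\[
\frac{d\bar w_i}{d\alpha_i}=-\sum_{j,l}o_{ij}o_{il}(w_{ij}-w_{il})\{b'(\dot\eta_{ij})-b'(\dot\eta_{il})\}.
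\]
This derivative has the sign of $-\dot\gamma$ and absolute value at least $ce^{-|\alpha_i|}\sigma_i^2$. Thus $-\operatorname{sign}(\dot\gamma)\E(\alpha_i\bar w_i)\ge c\sigma_i^2$. Finally $\cI\le\sum_im_i\sigma_i^2/4$, so B4 gives $\sum_i\sigma_i^2\ge cg$. Together with $\kappa=O(g)$, this completes the proof.
\end{proof}

\end{document}
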